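# A Short Proof of Risk Convergence for L₁-Penalized Estimation in a Nonparametric Concurrent Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonparametric concurrent regression with functional covariates can be fitted by least squares with an unsquared norm penalty on a reproducing kernel Hilbert space. Pan, Wang and Wu stated that the excess risk of this estimator is $O_p(\lambda)$ when the tuning parameter satisfies $\lambda\to0$ and $n\lambda^6\to\infty$. In this article, we give a short proof that needs only $n\lambda^2\to\infty$. As in their theorem, the observations are independent and identically distributed, the response has a finite second moment, and the risk attains its minimum on the space. We first control all differences of empirical risks by one variance calculation. We then apply convexity along the segment from the risk minimizer to the estimator. The argument gives an explicit finite-sample bound and also covers a weighted sum of component norms with positive weights.

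**Keywords:** excess risk; $L_1$ criterion; reproducing kernel Hilbert space; concurrent regression; convexity

## 1. Introduction

In many studies with functional data, a whole curve is recorded as a covariate at each time the response is measured. An example is stroke rehabilitation, where a clinical score $y_i(t)$ and several limb movements $\boldsymbol x_i(t,\cdot)$ are observed for patient $i$ at visit time $t$ ([1,2]). Such data can be described by the nonparametric concurrent regression model (NCRM)

$$y_i(t)=f(t,\boldsymbol x_i(t,\cdot))+\epsilon_i(t),\qquad i=1,\dots,n, \tag{1}$$

where $f$ is unknown and $\epsilon_i$ is an error process.

Zhai et al. [2] studied this model with the functional covariates treated as one input. To detect interactions, Pan et al. [1] placed $f$ in a tensor product reproducing kernel Hilbert space (RKHS) and penalized the norms of its components, following Lin and Zhang [3] and Wang et al. [4]. Their convergence result ([1], Theorem 2) states that the excess risk is $O_p(\lambda)$ if $\lambda\to0$ and $n\lambda^6\to\infty$. Its proof passes through a penalized population minimizer. It uses a Lipschitz estimate from [2], a Fréchet derivative, and a stability argument and a Hilbert space deviation inequality from Steinwart and Christmann [5].

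Related estimators have been analyzed by several methods. Greenshtein and Ritov [6] studied the lasso by writing the risk as a quadratic form in the coefficient vector with $-1$ appended. Fukumizu et al. [7] showed that empirical covariance operators on an RKHS converge at rate $n^{-1/2}$, and Bach [8] used such estimates for sums of RKHS norms. Van de Geer [9] localized a penalized estimator by taking a convex combination with the target. Lecué and Mendelson [10] used localization along rays to obtain bounds proportional to $\lambda$ times the penalty of the target, up to a complexity term and under a small-ball condition. Furthermore, Mendelson and Neeman [11] treated non-quadratic RKHS penalties for bounded responses. Recently, Schölpple et al. [12] gave oracle inequalities for a class of methods that includes unsquared norm penalties. For least squares, their growth condition on the loss amounts to a bounded response.

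This paper proves the theorem of [1] in two elementary steps, under the weaker condition $n\lambda^2\to\infty$. We borrow the quadratic form from [6], the second-moment estimate from [7,8], and the segment argument from [9,10]. Our contribution is to combine them in a proof for model (1) that uses no result from those papers. Written in an orthonormal basis, the stochastic part reduces to the variance of a scalar sample mean. No penalized population minimizer, optimality equation, covariance operator or empirical process theory is needed.

The article proceeds as follows. Section 2 describes the model space, and Section 3 defines the estimator. Section 4 states the convergence theorem, and Section 5 concludes. Routine facts about the RKHS are checked in Appendix A, and the proof is given in Appendix B.

## 2. Nonparametric Concurrent Regression Model

We use the space constructed in [1]. For $t\in[0,1]$, the covariate $\boldsymbol x(t,\cdot)$ takes values in $\mathcal X_1\times\cdots\times\mathcal X_q$, where $\mathcal X_j\subset L^2[0,1]$. We let $\mathcal M=[0,1]\times\mathcal X_1\times\cdots\times\mathcal X_q$, and we write $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ for the inner product and norm of $L^2[0,1]$. The model space $\mathcal H$ is the RKHS on $\mathcal M$ with kernel

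$$\mathcal K((t,\boldsymbol u),(t',\boldsymbol u'))=\{1+k_1(t)k_1(t')+k_2(t)k_2(t')-k_4(|t-t'|)\}\prod_{j=1}^q\left\{1+e^{-\|u_j-u_j'\|_2^2/2}\right\}, \tag{2}$$

where

$$k_1(t)=t-\tfrac12,\qquad k_2=\tfrac12\left(k_1^2-\tfrac1{12}\right),\qquad k_4=\tfrac1{24}\left(k_1^4-\tfrac12k_1^2+\tfrac7{240}\right).$$

Expanding (2) gives the orthogonal analysis of variance decomposition $\mathcal H=\mathcal H_0\oplus\mathcal H_1\oplus\cdots\oplus\mathcal H_Q$. Here $\mathcal H_0$ has the orthonormal basis $\{1,k_1\}$, and the other subspaces carry the remaining main effects and the interactions. We denote the projection onto $\mathcal H_v$ by $P_v$ and write $P_0f=d_1+d_2k_1$.

The theorem below uses only two properties of this space, both verified in Appendix A: $\mathcal H$ is separable, and $\mathcal K(z,z)\le\kappa:=2^{q+1}$ for all $z\in\mathcal M$.

## 3. Model Selection and Estimation

We let $(\boldsymbol x_i,y_i)$, $i=1,\dots,n$, be independent observations from a distribution $P$, and we let $D$ be their empirical distribution. As the definition of the risk presupposes, the processes are jointly measurable in $t$ and the sample point. The loss, the risk and the empirical risk are

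$$L(f)=\int_0^1\{y(t)-f(t,\boldsymbol x(t,\cdot))\}^2dt,\qquad R_{L,P}(f)=E_PL(f),\qquad R_{L,D}(f)=E_DL(f).$$

For a nonrandom $\lambda>0$, the estimator is any

$$\hat f\in\operatorname*{arg\,min}_{f\in\mathcal H}\ \{R_{L,D}(f)+\lambda J(f)\}, \tag{3}$$

where $J$ is a fixed continuous norm on $\mathcal H$ with $J(f)\ge\|f\|_{\mathcal H}$. Two choices of $J$ are of interest.

The first is $J(f)=\|f\|_{\mathcal H}$. In this case, $\hat f$ is the estimator $f_{D,\lambda}$ of Theorem 2 in [1].

The second is the model selection penalty of [1],

$$\lambda J(f)=\lambda_1\sum_{k=1}^2w_{1k}|d_k|+\lambda_2\sum_{v=1}^Qw_{2,v}\|P_vf\|_{\mathcal H}, \tag{4}$$

with fixed positive weights and a fixed ratio $\lambda_1/\lambda_2>0$. We take $\lambda$ to be the smallest of the numbers $\lambda_1w_{1k}$ and $\lambda_2w_{2,v}$. The triangle inequality then gives $J(f)\ge\|f\|_{\mathcal H}$.

As in Section 4 of [1], we study the exact minimizer (3), not the principal component reduction and backfitting algorithm used in computation.

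## 4. Statistical Properties

Following [1], we let $f^*\in\mathcal H$ minimize $R_{L,P}$ over $\mathcal H$, and we set $R^*_{L,P,\mathcal H}=R_{L,P}(f^*)$. We do not require $f^*$ to be the true regression function. The following theorem is proved in Appendix B.

**Theorem 1.** *Assume that every $f\in\mathcal H$ is measurable, that $|P|_2=E_P\|y\|_2^2<\infty$, and that the minimizer $f^*$ exists. Let $r=1+J(f^*)$. For every $n\ge1$ and $\lambda>0$, with probability at least*

$$1-\frac{16r^4\kappa(\kappa+|P|_2)}{n\lambda^2},$$

*every solution of (3) satisfies*

$$0\le R_{L,P}(\hat f)-R^*_{L,P,\mathcal H}\le r\lambda. \tag{5}$$

*In particular, when $n\lambda^2\to\infty$,*

$$|R_{L,P}(\hat f)-R^*_{L,P,\mathcal H}|=O_p(\lambda).$$

If $\lambda\to0$ and $n\lambda^6\to\infty$, then $n\lambda^2\to\infty$. Hence, Theorem 1 with $J=\|\cdot\|_{\mathcal H}$ contains Theorem 2 of [1], whose completeness assumption on $\mathcal M$ is not needed. It also gives a faster rate. The choice $\lambda=n^{-1/2}\log n$ yields excess risk $O_p(n^{-1/2}\log n)$, whereas the condition in [1] requires $\lambda$ to decay more slowly than $n^{-1/6}$.

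Our proof also avoids a step of [1] that needs further justification. That step bounds the distance between the penalized minimizers under two distributions by $\lambda^{-1}$ times the norm of a difference of loss gradients, as one does for a squared norm penalty. For an unsquared norm, such a bound cannot hold for all distributions and all $\lambda$. Multiplying $y$ and $\lambda$ by a common factor multiplies the distance by that factor and leaves the bound unchanged.

## 5. Conclusions

For the norm-penalized NCRM estimator, this paper derives the $O_p(\lambda)$ excess risk bound from a variance calculation and convexity along one segment. The result holds for independent and identically distributed observations when the response has a finite second moment, the risk has a minimizer in $\mathcal H$, and $n\lambda^2\to\infty$. It concerns prediction risk and does not address whether the correct interaction terms are selected.

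## Abbreviations

| | |
|---|---|
| NCRM | Nonparametric concurrent regression model |
| RKHS | Reproducing kernel Hilbert space |

## Appendix A. Basic Properties of the Reproducing Kernel Hilbert Space

**Boundedness.** On $[0,1]$, we have $k_1^2\le1/4$ and $|k_2|\le1/12$, and $k_4(0)=-1/720$. Therefore,

$$\mathcal K(z,z)\le2^q\left(1+\tfrac14+\tfrac1{144}+\tfrac1{720}\right)<\kappa .$$

**Separability.** The kernel is continuous on the separable metric space $\mathcal M$, so $z\mapsto\mathcal K(z,\cdot)$ is continuous into $\mathcal H$. The functions $\mathcal K(z,\cdot)$, with $z$ in a countable dense set, thus span a dense subspace. Hence, $\mathcal H$ has a countable orthonormal basis $e_1,e_2,\dots$. The reproducing property and Parseval's identity give

$$\sum_{j\ge1}e_j(z)^2=\mathcal K(z,z)\le\kappa. \tag{A1}$$

**The risks.** The reproducing property also gives $\|f\|_\infty\le\sqrt\kappa\,\|f\|_{\mathcal H}$. By the triangle inequality in $L^2$, the square roots of $R_{L,P}$ and $R_{L,D}$ are then $\sqrt\kappa$-Lipschitz on $\mathcal H$. Both risks are therefore continuous, and they are convex because the loss is convex. The objective in (3) is continuous, convex and coercive on a Hilbert space, so $\hat f$ exists.

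## Appendix B. Proof of Theorem 1

We abbreviate $R=R_{L,P}$, $R_n=R_{L,D}$ and $\|\cdot\|=\|\cdot\|_{\mathcal H}$.

**Step 1. A variance calculation.** For an observation $(\boldsymbol x,y)$, we let $\psi_0(t)=y(t)$ and $\psi_j(t)=e_j(t,\boldsymbol x(t,\cdot))$ for $j\ge1$. By (A1), $\sum_{j\ge1}\|\psi_j\|_2^2\le\kappa$. We define

$$\delta_{jk}=(E_D-E_P)\langle\psi_j,\psi_k\rangle_2,\qquad\Delta^2=\sum_{j\ge0}\sum_{k\ge1}\delta_{jk}^2 .$$

Each $\delta_{jk}$ is a centered mean of $n$ independent and identically distributed variables. Hence,

$$E\Delta^2\le\frac1n\,E_P\sum_{j\ge0}\|\psi_j\|_2^2\sum_{k\ge1}\|\psi_k\|_2^2\le\frac{\kappa(\kappa+|P|_2)}{n}. \tag{A2}$$

Let $f=\sum_{j\ge1}a_je_j$ and $g=\sum_{j\ge1}b_je_j$ be finite sums, and put $a_0=b_0=-1$. Then $L(f)=\|\sum_{j\ge0}a_j\psi_j\|_2^2$, and likewise for $g$. The difference of squares gives

$$(E_D-E_P)\{L(f)-L(g)\}=\sum_{j\ge0}\sum_{k\ge1}(a_j+b_j)(a_k-b_k)\,\delta_{jk}.$$

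The index $k=0$ is absent because $a_0=b_0$, which is why a second moment of $y$ suffices. By the Cauchy–Schwarz inequality, the right side has absolute value at most $\Delta\,|a+b|\,|a-b|\le\Delta(|a|^2+|b|^2)$, where $|\cdot|$ is the $\ell^2$ norm. Therefore,

$$R(f)-R(g)\le R_n(f)-R_n(g)+\Delta\,(2+\|f\|^2+\|g\|^2). \tag{A3}$$

By continuity, (A3) holds simultaneously for all $f,g\in\mathcal H$.

**Step 2. Convexity along a segment.** By (A2) and Markov's inequality, the event $4r^2\Delta<\lambda$ has at least the probability stated in the theorem. We work on this event and let

$$G(f)=J(f)+\{R(f)-R(f^*)\}/\lambda .$$

Then $G(f)\ge J(f)\ge\|f\|$ and $G(f^*)=r-1$.

For every $f$ on the segment from $f^*$ to $\hat f$, convexity and (3) give $R_n(f)+\lambda J(f)\le R_n(f^*)+\lambda J(f^*)$. Combining this with (A3) for $g=f^*$, we obtain

$$G(f)\le r-1+\frac{\Delta}{\lambda}\,(2+\|f\|^2+\|f^*\|^2). \tag{A4}$$

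Suppose that $G(f)=r$ at some point of the segment. Then $\|f\|$ and $\|f^*\|$ are at most $r$. Since $r\ge1$, (A4) gives $G(f)\le r-1+4r^2\Delta/\lambda<r$, a contradiction.

Thus, the continuous function $G$ starts below $r$ and never equals $r$ on the segment. It follows that $G(\hat f)<r$, which proves (5). ∎

**Remark A1.** Under the original conditions $\lambda\to0$ and $n\lambda^6\to\infty$, the segment is unnecessary. Comparing $\hat f$ with $0$ in (3) gives $\|\hat f\|\le R_n(0)/\lambda=O_p(\lambda^{-1})$. Comparing it with $f^*$ and applying (A2) and (A3), we have

$$0\le R(\hat f)-R(f^*)\le\lambda J(f^*)+O_p(n^{-1/2}\lambda^{-2})=O_p(\lambda).$$

These two comparisons and Step 1 form a complete proof of Theorem 2 in [1].

**Remark A2.** For $\lambda\le1$, the rate is unchanged if part or all of $\mathcal H_0$ is left unpenalized, as with the choice $w_{11}=0$ suggested in [1]. In this case, $J$ is a continuous seminorm with $J(f)\ge\|f-P_0f\|$.

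If $G(f)\le r$, then $\|f-P_0f\|\le r$ and $R(f)\le|P|_2+r$. We also have $\|P_0f\|^2=d_1^2+d_2^2\le12\|P_0f\|_2^2$. The triangle inequality in $L^2(dt\otimes P)$ then gives

$$\|f\|\le\rho:=r+\sqrt{12}\left\{(|P|_2+r)^{1/2}+|P|_2^{1/2}+\sqrt\kappa\,r\right\}.$$

Step 2 now applies on the event $4\rho^2\Delta<\lambda$. Hence, Theorem 1 holds with $\rho^4$ in place of $r^4$ in the probability.
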